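# A REARRANGEMENT PROOF OF THE MARGINAL BOUND FOR RANDOM BINARY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Shi and Toh expressed the largest expected optimal value of a binary quadratic program, over all joint distributions of its coefficients with given square-integrable marginals, as a minimization over one symmetric matrix. Their proof reduces the statement to a theorem of Meilijson and Nádas. We give a short proof from first principles that needs only integrable marginals. We run a subgradient recursion on independent samples, permute the samples in each entry, and select one of the resulting matrices at random. The marginals are preserved exactly, and a telescoping sum shows that the bound is approached. No minimax or separation theorem, optimality condition, compactness argument or quantile function is used. The same argument proves the corresponding formula when only the means and finite variances of the coefficients are given.

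**Key words.** binary quadratic program, given marginals, rearrangement, subgradient method

**AMS subject classifications.** 90C09, 90C15, 60E15

## 1. Introduction.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal X\subseteq\{0,1\}^n$ be nonempty. The binary quadratic program (BQP) with coefficient matrix $Q\in\mathcal S^n$ has optimal value

$$\beta(Q)=\max\left\{x^TQx \;\middle|\; x\in\mathcal X\right\}. \tag{1}$$

Suppose the matrix is random, and we know the distribution of each entry but nothing about the dependence between entries. How large can the expected optimal value be? For marginals with finite second moments, Natarajan, Shi and Toh [9, Theorem 2] answered this with a finite-dimensional convex program. Their complexity results, closed-form bounds and approximation guarantees all start from that formula. This note gives an elementary proof of it.

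### 1.1. Literature Review.

The proof in [9] writes the objective as a linear function of $xx^T$ and quotes the formula of Meilijson and Nádas [8] for linear objectives. All the difficulty lies in the quoted result. The classical argument for it minimizes over a vector of thresholds and interprets the Lagrange multipliers as probabilities of feasible solutions. It then draws each coefficient from the upper or lower part of its marginal, according to the solution selected. See also Weiss [15] and the recent application by Meilijson [7].

Klein Haneveld [6] approached the problem through duality for distributions with known marginals. Natarajan, Song and Teo [10] gave a concave maximization formulation. Chen, Ma, Natarajan, Simchi-Levi and Yan [4] used optimal transport to obtain primal-dual formulations for arbitrary marginals. The version with marginal moments is due to Bertsimas, Natarajan and Teo [3] for linear objectives and to [9, Theorem 3] for BQPs.

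The ingredients of our proof also have precedents. The recursion is a sampled form of the subgradient method used for computation in [9, Section 5.3]. In a single entry it is the quantile tracking update studied by Angelopoulos, Candès and Tibshirani [2], with a varying target. The telescoping of squares is the usual one for gradient methods, as in Zinkevich [16]. Freund and Schapire [5] proved the minimax theorem by analyzing an iterative method, and Altschuler and Boix-Adserà [1] used such a method to compute couplings of finitely supported marginals. Permuting each coordinate of a sample separately is the basis of the rearrangement algorithm of Puccetti and Rüschendorf [11]. What we add is the observation that the last term of the telescoping sum pays for the permutation. We have not found this argument in the literature.

## 2. Main Problem.

Let $\theta_{ij}=\theta_{ji}$, $i,j\in[n]=\{1,\dots,n\}$, be probability distributions on $\mathbb R$ with finite first moments. Let $\Theta$ consist of the distributions of symmetric random matrices $\tilde Q$ with $\tilde Q_{ij}\sim\theta_{ij}$ for all $i,j$. This class is nonempty, since the entries with $i\le j$ may be drawn independently. The quantity to be determined is

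$$\phi=\sup_{\theta\in\Theta}E_\theta\big[\beta(\tilde Q)\big], \tag{2}$$

which is finite because $|\beta(Q)|\le\sum_{i,j}|Q_{ij}|$. Throughout, $\sum_{i,j}$ runs over all ordered pairs in $[n]^2$, $\mathbf 1(\cdot)$ is an indicator, and $a^+=\max(a,0)$. For $Q,R\in\mathcal S^n$, define

$$F(Q,R)=\beta(R)+\sum_{i,j}(Q_{ij}-R_{ij})^+ .$$

Since $x^TQx=x^TRx+\sum_{i,j}(Q_{ij}-R_{ij})x_ix_j$ and $x_ix_j\in\{0,1\}$, we have

$$\beta(Q)\le F(Q,R). \tag{3}$$

The expectation of the right side depends only on the marginals, so each $R$ gives an upper bound on $\phi$. The task is to show that the infimum of these bounds equals $\phi$.

### 2.1. Motivation.

The shortest earlier route known to us has three steps. One first exchanges the infimum over $R$ with a maximum over distributions on $\mathcal X$, using a minimax theorem [14]. One then identifies each resulting scalar infimum with an integral of a quantile function [12]. Finally, one couples the quantiles to the random solution. This is brief only because the first two steps are quoted. The argument by Lagrange multipliers instead needs optimality conditions for a nonsmooth function, and it must split the atoms at the thresholds. It must also allow for an infimum that is not attained, as happens for $n=1$, $\mathcal X=\{0\}$ and a normal marginal.

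The proof below needs none of these steps. It has two parts.

(a) Lemma 1 is a deterministic inequality for finitely many matrices. It is proved by expanding a square and counting.

(b) Theorem 2 follows by taking expectations in that inequality. Atoms, unbounded supports and entries of $xx^T$ that are constant on $\mathcal X$ need no separate treatment. A different choice of samples gives the mean-variance formula (Theorem 3).

## 3. Proof of the reformulation for the bound $\phi$.

Fix an integer $k\ge1$ and put $N=k^4$. Given $Q^1,\dots,Q^N\in\mathcal S^n$, start from $R^1=0$. For $t=1,\dots,N$, let $x^t$ be the lexicographically first optimal solution for $\beta(R^t)$, and set

$$R^{t+1}_{ij}=R^t_{ij}+\frac1k\Big(\mathbf 1\big(Q^t_{ij}>R^t_{ij}\big)-x^t_ix^t_j\Big),\qquad i,j\in[n]. \tag{4}$$

Each $R^t$ is symmetric and depends only on $Q^1,\dots,Q^{t-1}$. The threshold $R^t_{ij}$ rises when a sample exceeds it and falls when the solution uses that entry. It therefore records the difference between the two counts. The next lemma moves the samples that exceeded the threshold to the times when the entry was used, and thereby nearly reverses (3).

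**Lemma 1.** *There are $P^1,\dots,P^N\in\mathcal S^n$ such that, for every $i,j$, the list $(P^t_{ij})_{t\in[N]}$ is a permutation of $(Q^t_{ij})_{t\in[N]}$, and*

$$\sum_{t}F(Q^t,R^t)\le\sum_{t}\beta(P^t)+\sum_{t}\sum_{i,j}\Big[\frac1k+\big(|Q^t_{ij}|-k\big)^+\Big]. \tag{5}$$

*Proof.* Fix $i\le j$ and abbreviate

$$q_t=Q^t_{ij},\qquad r_t=R^t_{ij},\qquad y_t=x^t_ix^t_j,\qquad b_t=\mathbf 1(q_t>r_t).$$

Because $\beta(R^t)=(x^t)^TR^tx^t$, this entry contributes to $F(Q^t,R^t)$ the amount

$$r_ty_t+(q_t-r_t)^+=r_t(y_t-b_t)+q_tb_t. \tag{6}$$

We sum the two terms on the right separately. Put $d=\big|\sum_t(b_t-y_t)\big|=k|r_{N+1}|$.

Squaring (4) gives $r_t(y_t-b_t)=\frac k2(r_t^2-r_{t+1}^2)+\frac1{2k}(y_t-b_t)^2$. Since $r_1=0$ and $(y_t-b_t)^2\le1$,

$$\sum_t r_t(y_t-b_t)\le\frac{N-d^2}{2k}. \tag{7}$$

Next, permute the pairs $(q_t,b_t)$ into pairs $(p_t,b'_t)$ so that one of the sets $\{t: b'_t=1\}$ and $\{t:y_t=1\}$ contains the other. Then $b'_t\ne y_t$ for exactly $d$ indices. Using $|p_t|\le k+(|p_t|-k)^+$ at these indices,

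$$\sum_tq_tb_t=\sum_tp_tb'_t\le\sum_tp_ty_t+kd+\sum_t(|q_t|-k)^+. \tag{8}$$

As $kd-d^2/(2k)\le k^3/2=N/(2k)$, adding (7) and (8) yields

$$\sum_t\big[r_ty_t+(q_t-r_t)^+\big]\le\sum_tp_ty_t+\frac Nk+\sum_t(|q_t|-k)^+.$$

Set $P^t_{ij}=P^t_{ji}=p_t$. Summing over all $i,j$ and using $(x^t)^TP^tx^t\le\beta(P^t)$ gives (5). ∎

The permutations can be chosen by a fixed rule from the finitely many bits $b_t,y_t$. Hence the $P^t$ are measurable functions of the $Q^t$.

**Theorem 2.** *Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, and let the marginals $\theta_{ij}=\theta_{ji}$ have finite first moments. Then*

$$\phi=\inf_{R\in\mathcal S^n}f(R),\qquad\text{where}\quad f(R)=\max_{x\in\mathcal X}x^TRx+\sum_{i,j}E_{\theta_{ij}}(\tilde Q_{ij}-R_{ij})^+. \tag{9}$$

*Proof.* Taking expectations in (3) gives $\phi\le\inf f$.

For the converse, apply Lemma 1 to independent samples $Q^1,\dots,Q^N$ from any one member of $\Theta$. The matrix $R^t$ takes finitely many values and is independent of $Q^t$, so

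$$E\,F(Q^t,R^t)=E\,f(R^t)\ge\inf f.$$

Let $\tau$ be uniform on $[N]$ and independent of the samples. A permutation does not change how many terms of a list lie in a Borel set $A$. Therefore

$$\Pr(P^\tau_{ij}\in A)=\frac1N\,E\sum_t\mathbf 1(P^t_{ij}\in A)=\frac1N\,E\sum_t\mathbf 1(Q^t_{ij}\in A)=\theta_{ij}(A).$$

Thus the distribution of $P^\tau$ belongs to $\Theta$. Dividing (5) by $N$ and taking expectations, we obtain

$$\phi\;\ge\;E\,\beta(P^\tau)\;\ge\;\inf f-\frac{n^2}{k}-\sum_{i,j}E_{\theta_{ij}}\big(|\tilde Q_{ij}|-k\big)^+. \tag{10}$$

The subtracted terms tend to zero as $k\to\infty$, because the marginals are integrable. ∎

This proves [9, Theorem 2] in full, with first moments in place of second moments. As $k$ grows, the distributions of $P^\tau$ form an explicit sequence in $\Theta$ that approaches the bound, which is tightness as defined in [9]. Each is sampled by solving $k^4$ deterministic BQPs. When second moments are finite, the inequality

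$$(|q|-k)^+\le q^2/(4k) \tag{11}$$

shows that the error in (10) is $O(1/k)$. The proof uses only that the numbers $x_ix_j$ are zero or one. Read with a single index $i$, and with $x_i$ in place of $x_ix_j$, it also proves the Meilijson–Nádas formula quoted as [9, Lemma 1].

Lemma 1 holds for every sequence of matrices, so the distribution of $Q^t$ may depend on $R^t$. This freedom gives [9, Theorem 3]. The scalar bound and the two-point distribution used below are Scarf's [13].

**Theorem 3.** *Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty. Let $\Theta'$ consist of the distributions of symmetric random matrices whose entries have given finite means $\mu_{ij}=\mu_{ji}$ and variances $\sigma_{ij}^2=\sigma_{ji}^2$. Then*

$$\sup_{\theta\in\Theta'}E_\theta\big[\beta(\tilde Q)\big]=\inf_{R\in\mathcal S^n}\left[\max_{x\in\mathcal X}x^TRx+\frac12\sum_{i,j}\Big(\mu_{ij}-R_{ij}+\sqrt{(\mu_{ij}-R_{ij})^2+\sigma_{ij}^2}\Big)\right]. \tag{12}$$

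*Proof.* Denote the expression in square brackets by $g(R)$. Let $q$ have mean $\mu$ and variance $\sigma^2$, let $r\in\mathbb R$, and put $\rho=\sqrt{(\mu-r)^2+\sigma^2}$. By the Cauchy–Schwarz inequality,

$$E(q-r)^+=\tfrac12\big(\mu-r+E|q-r|\big)\le\tfrac12(\mu-r+\rho).$$

With (3), this proves that the left side of (12) is at most $\inf g$. Equality holds in the scalar bound when $q=r\pm\rho$ with probabilities $\frac12\big(1\pm(\mu-r)/\rho\big)$, or $q=\mu$ if $\rho=0$. This distribution has mean $\mu$ and variance $\sigma^2$.

Now run (4) as follows. Given $Q^1,\dots,Q^{t-1}$, draw the entries $Q^t_{ij}=Q^t_{ji}$, $i\le j$, independently from this distribution with $(\mu,\sigma,r)=(\mu_{ij},\sigma_{ij},R^t_{ij})$. Then each $Q^t$ has the prescribed means and variances, and

$$E\,F(Q^t,R^t)=E\,g(R^t)\ge\inf g.$$

Permuting a list preserves its sum and its sum of squares. Hence, with $\tau$ as before, the distribution of $P^\tau$ belongs to $\Theta'$. By (5) and (11),

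$$E\,\beta(P^\tau)\ge\inf g-\frac1k\sum_{i,j}\Big(1+\frac{\mu_{ij}^2+\sigma_{ij}^2}{4}\Big).$$

Letting $k\to\infty$ completes the proof. ∎

## 4. Conclusions.

The formulas of Natarajan, Shi and Toh for integrable marginals and for given means and variances both follow from one finite rearrangement inequality. The subgradient recursion selects the solutions, a permutation matches large coefficients to them, and a random index turns the resulting list into a distribution in the required class. The formulas themselves are known; the contribution of this note is their proof.
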